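# On the Number of Objectives in the Complexity of Wei–Yao–Liu Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yahaya, Kumam, Salisu and Timothy introduced five conjugate gradient methods of Wei–Yao–Liu type for vector optimization (WYL, WHS, WLS, WHS\*, WLS\*) and proved convergence on bounded level sets, without rates. We study how many strong Wolfe iterations these methods need to reach an $\varepsilon$-critical point of $m$ objectives with $L$-Lipschitz gradients, each starting within $\Delta$ of its infimum. Let $R=L\Delta/\varepsilon^2$ be large. Steepest descent needs $O(R)$ iterations for every $m$. On convex problems, the five methods need $O(mR)$ iterations provided they generate descent directions, and WYL, WHS and WLS attain this order for $m\ge3$. On nonconvex problems, if no objective increases anywhere along a step, the worst case of WHS\* and WLS\* is $\Theta(mR^3)$ for $2\le m\le e^{cR}$, with $c>0$ a constant. With arbitrary strong Wolfe steps and $m\ge2$, the worst case of WHS\* is $e^{\Theta(R)}$, and the other four methods can fail to converge when the level set is unbounded. All examples have three variables.

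**Keywords:** Conjugate gradient method; Iteration complexity; Lower bound; Multiobjective optimization

**MSC:** 90C29; 90C52; 90C60; 90C26

## 1. Introduction

Conjugate gradient (CG) methods for vector optimization have been studied intensively since the work of Lucambio Pérez and Prudente [12]. Most results in this area assert that a criticality measure has lower limit zero, and give no bound on the number of iterations.

One of the scalar parameters that has been carried over is that of Wei, Yao and Liu [18], a modification of the Polak–Ribière–Polyak (PRP) parameter. Yahaya, Kumam, Salisu and Timothy [19] gave five vector versions of it. The methods WYL, WHS and WLS converge under a descent hypothesis (sufficient descent for the last two), while WHS\* and WLS\* generate sufficient descent directions by themselves. All five return to steepest descent whenever a certain sign test fails. The proofs follow Gilbert and Nocedal [9] and require a bounded level set.

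We consider these methods for the multiobjective problem

$$\text{Minimize}_{\mathbb R^m_+}\ F(z)=(F_1(z),\dots,F_m(z)),\qquad z\in\mathbb R^n. \tag{1.1}$$

Each $\nabla F_i$ is $L$-Lipschitz, and each $F_i$ starts within $\Delta$ of its infimum. We count the iterations before the steepest descent direction has norm less than $\varepsilon$, in terms of $m$ and $R=L\Delta/\varepsilon^2$.

For steepest descent the count is $O(R)$, independently of $m$; see Fliege, Vaz and Vicente [8]. Bounds for further descent methods are in [11], oracle lower bounds in [16], and worst-case rates of scalar CG methods in [6]. In the scalar case, Dai et al. [3] showed that PRP-type methods need the bounded level set, and Dai and Yuan [4] showed that the conjugate descent method can fail under strong Wolfe steps. The closest work is [13], which proves convergence of vector methods of Fletcher–Reeves and Dai–Yuan type without bounded level sets. Its Theorem 4.3 applies to WHS\*, so only the rates are new for that method.

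Our results are collected in Table 1. A step is called *downhill* if no objective increases anywhere along it.

**Table 1.** Worst-case number of strong Wolfe iterations.

| Method | Convex | Nonconvex, downhill steps | Nonconvex, any steps |
|---|---|---|---|
| WYL, WHS, WLS | $\Theta(mR)$ | $\infty$ | $\infty$ |
| WHS\* | $O(mR)$ | $\Theta(mR^3)$ | $e^{\Theta(R)}$ |
| WLS\* | $O(mR)$ | $\Theta(mR^3)$ | $\infty$ |

The constants depend only on the Wolfe parameters. The upper bound in the first row assumes descent directions. The lower bounds require $R$ to be large and $m\ge2$, with $m\ge3$ in the convex column. The bound $mR^3$ is attained when $R$ exceeds a constant multiple of $\log m$.

With one objective and exact line search, all five methods reduce to steepest descent (Remark 3.2). All our examples use exact line search, except the one in which WLS\* fails, so their slowness is caused by having several objectives. Passing the sign test requires a large gradient change in only one objective, and the objectives can take turns supplying it. To our knowledge, matching bounds in both $m$ and $\varepsilon$ have not been given before for these methods.

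Section 2 recalls the tools. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. Preliminaries

As in the multiobjective case of [19], the dual cone is generated by the canonical basis. Thus

$$\phi(z,d)=\max_i\langle\nabla F_i(z),d\rangle,\qquad u(z)=\operatorname{argmin}_d\Big\{\phi(z,d)+\tfrac12\|d\|^2\Big\}.$$

A point $z$ is critical exactly when $u(z)=0$, and $d$ is a descent direction when $\phi(z,d)<0$. The function $\phi(z,\cdot)$ is sublinear.

**Lemma 2.1.** *(a) [7, 10] The vector $-u(z)$ is a convex combination of the $\nabla F_i(z)$, and $\phi(z,u(z))=-\|u(z)\|^2$.*

*(b) If $w=-\nabla F_i(z)$ for some $i$ and $\phi(z,w)\le-\|w\|^2$, then $u(z)=w$.*

*Proof of (b).* For every $d$ we have $\phi(z,d)+\frac12\|d\|^2\ge-\langle w,d\rangle+\frac12\|d\|^2\ge-\frac12\|w\|^2$, with equality at $d=w$. ∎

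Fix $0<\rho<\sigma<1$.

**Definition 2.2.** Let $d$ be a descent direction at $z$. A step $\alpha>0$ is a *strong Wolfe step* [12] if

$$F_i(z+\alpha d)\le F_i(z)+\rho\alpha\phi(z,d)\ \text{ for all } i,\qquad|\phi(z+\alpha d,d)|\le\sigma|\phi(z,d)|. \tag{2.1}$$

Such a step is

- *downhill* if $\phi(z+td,d)\le0$ for all $t\in[0,\alpha]$;
- *exact* if $\phi(z+\alpha d,d)=0$;
- *first exact* if $\alpha$ is the smallest positive zero of $t\mapsto\phi(z+td,d)$.

A first exact step is downhill. Downhill steps exist whenever the objectives are bounded below: take the first $t$ with $\phi(z+td,d)=\sigma\phi(z,d)$.

We use the following extension theorem of Azagra, Le Gruyer and Mudarra. Its hypothesis is also the interpolation condition of [17].

**Lemma 2.3.** [1] *Let $M>0$, and let finitely many triples $(z_k,G_k,f_k)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy*

$$B_{jk}:=f_j-f_k-\langle G_k,z_j-z_k\rangle\ge\frac{\|G_j-G_k\|^2}{2M}\quad\text{for all }j,k. \tag{2.2}$$

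*Let $f$ be the convex envelope of $z\mapsto\min_k\{f_k+\langle G_k,z-z_k\rangle+\frac M2\|z-z_k\|^2\}$. Then $f$ has an $M$-Lipschitz gradient, $f(z_k)=f_k$ and $\nabla f(z_k)=G_k$.*

A function and its convex envelope have the same infimum. Hence $\inf f=\min_k\{f_k-\|G_k\|^2/(2M)\}$.

## 3. Algorithm and Its Complexity Analysis

**Assumption 3.1.** For every $i$, the gradient $\nabla F_i$ is $L$-Lipschitz on $\mathbb R^n$, and $F_i(z_1)-\inf F_i\le\Delta$.

We take $R=L\Delta/\varepsilon^2\ge1$ throughout.

**Algorithm 1** [19]**:**

**Step 0:** Choose $z_1$ and set $k=1$.
**Step 1:** Compute $u_k=u(z_k)$. Stop if $u_k=0$.
**Step 2:** Set $d_1=u_1$, or $d_k=u_k+\beta_kd_{k-1}$ if $k\ge2$.
**Step 3:** Choose $\alpha_k$ satisfying (2.1). Set $s_k=\alpha_kd_k$ and $z_{k+1}=z_k+s_k$, increase $k$, and return to Step 1.

Write

$$\omega_k=-\phi(z_k,d_k),\qquad\gamma_k=\phi(z_{k-1},u_k),\qquad r_k=\|u_k\|/\|u_{k-1}\|.$$

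The sign test of [19, Remark 3.3] sets $\beta_k=0$ if $\gamma_k\le0$. If $\gamma_k>0$, the five choices are

$$\beta_k^{WYL}=\frac{\|u_k\|^2+r_k\gamma_k}{\|u_{k-1}\|^2},\quad\beta_k^{WHS}=\frac{\|u_k\|^2+r_k\gamma_k}{\phi(z_k,d_{k-1})+\omega_{k-1}},\quad\beta_k^{WLS}=\frac{\|u_k\|^2+r_k\gamma_k}{\omega_{k-1}}, \tag{3.1}$$

$$\beta_k^{WHS^*}=\frac{(\|u_k\|^2-r_k\gamma_k)_+}{\phi(z_k,d_{k-1})+\omega_{k-1}},\qquad\beta_k^{WLS^*}=\frac{(\|u_k\|^2-r_k\gamma_k)_+}{\omega_{k-1}}, \tag{3.2}$$

where $t_+=\max\{t,0\}$.

A *run of length $N$* consists of iterations $1,\dots,N$ of Algorithm 1 in which every $d_k$ is a descent direction. It is an *$\varepsilon$-run* if $\|u_k\|\ge\varepsilon$ for all $k\le N$.

**Remark 3.2.** Let $m=1$ and let the steps be exact. If $d_k=u_k$, then $\gamma_{k+1}=-\langle u_k,u_{k+1}\rangle=0$, so $d_{k+1}=u_{k+1}$. Hence all five methods coincide with steepest descent.

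For a run of length $N$, put $\delta_k=\alpha_k\omega_k$ and $S=\{k<N:\beta_{k+1}>0\}$.

**Lemma 3.3.** *Let Assumption 3.1 hold, and consider a run of any of the five methods. Then*

$$\sum_{k\le N}\delta_k\le\frac\Delta\rho,\qquad\sum_{k<N,\ k\notin S}\|u_{k+1}\|^2\le\frac{L\Delta}{\rho(1-\sigma)}. \tag{3.3}$$

*Moreover, for each $k\in S$ there is an index $i$ such that*

$$\|u_{k+1}\|<\|\nabla F_i(z_{k+1})-\nabla F_i(z_k)\|\le L\|s_k\|. \tag{3.4}$$

*Proof.* Summing the first condition in (2.1) gives the first bound. If $d_j=u_j$, the second condition gives

$$(1-\sigma)\|u_j\|^2\le\phi(z_{j+1},d_j)-\phi(z_j,d_j)\le L\alpha_j\|u_j\|^2=L\delta_j.$$

This proves the second bound.

If $k\in S$, then $\gamma_{k+1}>0$, so $\langle\nabla F_i(z_k),u_{k+1}\rangle>0$ for some $i$. By Lemma 2.1(a), $\langle\nabla F_i(z_{k+1}),u_{k+1}\rangle\le-\|u_{k+1}\|^2$. Subtracting and applying the Cauchy–Schwarz inequality gives (3.4). ∎

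**Theorem 3.4.** *Let Assumption 3.1 hold and let every $F_i$ be convex. Every run of any of the five methods satisfies*

$$\sum_{k=2}^N\|u_k\|^2\le\Big(2m+\frac{2\sigma}\rho+\frac1{\rho(1-\sigma)}\Big)L\Delta.$$

*Hence an $\varepsilon$-run has length $O(mR)$, and $u_k\to0$ on every infinite run.*

*Proof.* Let $k\in S$ and take $i$ from (3.4). The standard inequality for smooth convex functions [14, Theorem 2.1.5] and (2.1) give

$$F_i(z_k)-F_i(z_{k+1})\ge-\langle\nabla F_i(z_{k+1}),s_k\rangle+\frac{\|\nabla F_i(z_{k+1})-\nabla F_i(z_k)\|^2}{2L}\ge-\sigma\delta_k+\frac{\|u_{k+1}\|^2}{2L}.$$

Every objective decreases at every iteration, so the left-hand sides sum to at most $m\Delta$. Therefore $\sum_{k\in S}\|u_{k+1}\|^2\le2L(m+\sigma/\rho)\Delta$. Adding the second bound in (3.3) completes the proof. ∎

Next we treat (3.2) without convexity. The normalization $d_k/\omega_k$ is that of Dai and Yuan [5]. The idea of bounding $\langle u_{k+1},d_k\rangle$ by the decrease of the objectives appears in [13, Lemma 4.2].

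**Theorem 3.5.** *Let Assumption 3.1 hold, and consider an $\varepsilon$-run of length $N$.*

*(a) For WHS\*, $\ \log N\le\dfrac{3R}{\rho(1-\sigma)}$.*

*(b) For WHS\* or WLS\* with downhill steps, $\ N\le\dfrac{49\,mR^3}{\rho^2(1-\sigma)^2}$.*

*Proof.* Let $k<N$ and write $\phi(z_{k+1},d_k)=\zeta\omega_k$, so that $|\zeta|\le\sigma$. In both cases

$$\beta_{k+1}(1+\zeta)\omega_k\le\|u_{k+1}\|^2,$$

where for WLS\* we use $\zeta\le0$. By sublinearity,

$$\omega_{k+1}\ge\|u_{k+1}\|^2-\beta_{k+1}\zeta\omega_k\ge\max\Big\{\beta_{k+1}\omega_k,\ \tfrac12\|u_{k+1}\|^2\Big\}.$$

Consequently,

$$\frac{d_{k+1}}{\omega_{k+1}}=\frac{u_{k+1}}{\omega_{k+1}}+t_k\frac{d_k}{\omega_k},\qquad0\le t_k\le1,\qquad\frac{\|u_{k+1}\|}{\omega_{k+1}}\le\frac2\varepsilon, \tag{3.5}$$

and $t_k=0$ for $k\notin S$.

Put $\pi_k=\varepsilon\|d_k\|/\omega_k$, so that $\pi_1\le1$. For $k\in S$, (3.4) gives $\delta_k=\varepsilon\|s_k\|/\pi_k\ge\varepsilon^2/(L\pi_k)$. Hence (3.3) yields

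$$\sum_{k\in S}\frac1{\pi_k}\le\frac R\rho,\qquad N-1-|S|\le\frac R{\rho(1-\sigma)}. \tag{3.6}$$

(a) By (3.5), $\pi_k\le2k$. Thus

$$\log N\le\sum_{k<N}\frac1k\le\frac{2R}\rho+\frac R{\rho(1-\sigma)}.$$

(b) Let $\xi_k=\langle u_{k+1},d_k\rangle_+/\|d_k\|$ for $k\in S$, and $\xi_k=0$ otherwise. Suppose $\xi_k>0$. By Lemma 2.1(a), some $F_i$ has derivative at most $-\xi_k$ at $z_{k+1}$ along $d_k/\|d_k\|$. By (3.4), $\xi_k/L\le\|s_k\|$.

On the final part of the step, of length $\xi_k/L$, this $F_i$ decreases by at least $\xi_k^2/(2L)$. On the rest of the step it does not increase. Therefore

$$\sum_k\xi_k^2\le2Lm\Delta=2mR\varepsilon^2.$$

Squaring (3.5) and using $\omega_{k+1}\ge\varepsilon^2/2$ gives $\pi_{k+1}^2\le(\pi_k+2\xi_k/\varepsilon)^2+4$. By induction and the Cauchy–Schwarz inequality,

$$\pi_k\le2\sqrt k+\frac2\varepsilon\sum_{j<k}\xi_j\le2\sqrt N\big(1+\sqrt{2mR}\big)\le5\sqrt{NmR}.$$

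Now (3.6) gives

$$N\le1+\frac R{\rho(1-\sigma)}+\frac{5\sqrt{NmR^3}}\rho\le\frac{7\sqrt{NmR^3}}{\rho(1-\sigma)},$$

which is the claim. ∎

## 4. Worst-Case Problems

We first prescribe the iterates and then fit objectives to them, as in Powell [15] and Cartis, Gould and Toint [2]. Unless stated otherwise, the positive constants $c$, $K$ and those in $O(\cdot)$ depend only on $\rho$ and $\sigma$.

Replacing $F(z)$ by $aF(z/b)$, with $a,b>0$, maps runs to runs and preserves the step types of Definition 2.2. It multiplies $L$, $\Delta$ and $\varepsilon$ by $a/b^2$, $a$ and $a/b$, so it preserves $R$. It therefore suffices to construct examples whose own constants satisfy $L_0\Delta_0/\varepsilon_0^2\le R$.

We begin with convex problems. One objective stops every line search. The others take turns in pairs, one member determining $u_k$ and the other passing the sign test.

**Theorem 4.1.** *Let $m\ge3$ and $R\ge K$. For each of WYL, WHS and WLS, there are $m$ convex coercive objectives on $\mathbb R^3$ satisfying Assumption 3.1 on which the method, with first exact steps, has an $\varepsilon$-run of length at least $cmR$.*

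*Proof.* Fix $N$, and let $A\ge96$ be a large constant. Until $A$ is fixed in Step 4, the constants in $O(\cdot)$ are absolute.

*Step 1: the iterates.* Put $z_1=0$, $P_1=A$, $P_k=4P_{k-1}+2^{-k}$ for $k\ge2$, and

$$d_k=(P_k,-1,(-1)^k),\qquad\alpha_k=2^k/P_k\le2^{2-k}/A.$$

Thus $s_k=(2^k,-\alpha_k,(-1)^k\alpha_k)$ and $\sum_k\alpha_k\le4/A$. Let $u_1=d_1$. For $k\ge2$, let

$$u_k=d_k-4d_{k-1}=(2^{-k},3,5(-1)^k),\qquad b_k=12\,(1/P_{k-1},1,0).$$

The norms $\|u_k\|$ decrease, and for $k\ge2$,

$$34\le\|u_k\|^2\le35,\qquad\langle b_k,d_{k-1}\rangle=0,\qquad36\le\langle b_k,u_k\rangle=\langle b_k,d_k\rangle\le37. \tag{4.1}$$

Let $D_k=\|u_k\|^2$ if $k=1$ or the method is WYL, and $D_k=\langle b_k,d_k\rangle$ otherwise. Define

$$\hat\gamma_{k+1}=\frac{\|u_k\|}{\|u_{k+1}\|}\big(4D_k-\|u_{k+1}\|^2\big)\ge3\|u_k\|\|u_{k+1}\|. \tag{4.2}$$

Then $\hat\gamma_2=O(A^3)$, and $\hat\gamma_k=O(1)$ for $k\ge3$.

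For $k\ge2$, let $\tilde u_k$ be the vector with first coordinate $2^{-k}$ such that

$$\langle\tilde u_k,u_k\rangle=\|u_k\|^2,\qquad\langle\tilde u_k,u_{k+1}\rangle=-\hat\gamma_{k+1}.$$

It exists and is $O(1)$, because $(3,5)$ and $(3,-5)$ are linearly independent. Finally, let $\tilde u_1=(A^3,\,-(\hat\gamma_2+A^3/4)/3,\,0)$. Then $\langle\tilde u_1,u_2\rangle=-\hat\gamma_2$ and $\langle\tilde u_1,u_1\rangle\ge A^4\ge\|u_1\|^2$.

*Step 2: the data.* Let $q=\lfloor(m-1)/2\rfloor\ge m/4$. Congruences in this proof are modulo $q$. For $1\le i\le q$, let $n_i(k)$ be the least integer $n\ge k$ with $n\equiv i$, and put

$$b_k^i=b_k+(2^{1-n_i(k)},0,0).$$

We take $m-2q\ge1$ objectives of type 0, and one objective of each of the types I$_i$ and II$_i$. Their negative gradients $-G_k$ at $z_k$, for $k\le N+1$, are prescribed as follows.

| Type | $k=1$ | $k\ge2,\ k\equiv i$ | $k\ge2,\ k\not\equiv i$ |
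|---|---|---|---|
| 0 | $u_1$ | $b_k$ | $b_k$ |
| I$_i$ | $u_1$ | $u_k$ | $b_k^i$ |
| II$_i$ | $\tilde u_1$ | $\tilde u_k$ | $b_k^i$ |

The values of each objective are prescribed by $f_1=0$ and

$$f_{k+1}-f_k=\langle\rho G_k+(1-\rho)G_{k+1},s_k\rangle. \tag{4.3}$$

*Step 3: any objectives with these data produce the run.* Every entry of the table has inner product at least $\|u_k\|^2$ with $u_k$, and $u_k$ itself occurs at every $k$. By Lemma 2.1(b), $u(z_k)=u_k$. In particular, $\omega_1=\|u_1\|^2$.

Let $k\ge2$ and $w\in\{u_k,\tilde u_k\}$. For large $A$,

$$\langle w,d_{k-1}\rangle\ge2^{-k}P_{k-1}-O(1)\ge A/4-O(1)\ge1.$$

Hence $\langle w,d_k\rangle\ge\|u_k\|^2+4\ge38$. Also, $b_k^i-b_k$ has positive inner product with $d_{k-1}$ and with $d_k$. Together with (4.1), this gives

$$\phi(z_k,d_{k-1})=0,\qquad\omega_k=\langle b_k,d_k\rangle.$$

By (4.3), $f_{k+1}-f_k\le\rho\langle G_k,s_k\rangle$ for all $k\le N$. So the steps satisfy (2.1) and are exact.

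The vectors $b_k$ and $b_k^i$ have positive inner product with $u_{k+1}$. By (4.2), it follows that $\gamma_{k+1}=\hat\gamma_{k+1}>0$ for all $k\ge1$. The denominator of $\beta_{k+1}$ in (3.1) is $D_k$, so $\beta_{k+1}=4$, as required.

*Step 4: convex interpolation.* Fix one objective. Write $-G_k=(\eta_k,W_k)\in\mathbb R\times\mathbb R^2$ and $g_l=2^l(\eta_l-\eta_{l+1})$. We claim that, for an absolute constant $K_0$,

$$g_l>0,\qquad\|W_{l+1}-W_l\|\le K_0g_l. \tag{4.4}$$

For $l=1$ we have $g_1\ge\eta_1\ge A$ and $\|W_1\|+\|W_2\|=O(\eta_1)$. For $l\ge2$ we have $W_l=O(1)$, and there are three cases.

- If the type is 0, or neither $l$ nor $l+1$ is congruent to $i$, then $W_l=W_{l+1}$ and $\eta_l-\eta_{l+1}=12/P_{l-1}-12/P_l>0$.
- If $l+1\equiv i$, then $\eta_l\ge2^{-l}$ and $\eta_{l+1}=2^{-l-1}$, so $g_l\ge\frac12$.
- If $l\equiv i$ and $l+1\not\equiv i$, then $\eta_{l+1}\le2^{-l-1}+12/P_l$, so $g_l\ge\frac12-12\alpha_l\ge\frac14$.

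This proves (4.4).

Let $j\ne k$, let $l$ range over $\min\{j,k\}\le l<\max\{j,k\}$, and put $\Gamma=\sum_lg_l>0$. By (4.3),

$$B_{jk}=\operatorname{sign}(j-k)\sum_l\langle\rho G_l+(1-\rho)G_{l+1}-G_k,\ s_l\rangle.$$

Since $\eta$ decreases, the first coordinates contribute at least $(1-\rho)g_l$ to the $l$-th signed term if $j>k$, and at least $\rho g_l$ if $j<k$. By (4.4), the other coordinates contribute in total at most $K_0\Gamma\sqrt2\sum_l\alpha_l\le6K_0\Gamma/A$ in absolute value.

Let $\rho_0=\min\{\rho,1-\rho\}$. Fix $A\ge12K_0/\rho_0$, also large enough for Step 3. Then $B_{jk}\ge\rho_0\Gamma/2$. On the other hand, $\|G_j-G_k\|\le(1+K_0)\Gamma$, and all $\|G_k\|$ are bounded by a constant $\bar G$. Hence (2.2) holds strictly for $j\ne k$ with $M=4\bar G(1+K_0)/\rho_0$.

There are finitely many inequalities, so they persist if we subtract the values and gradients of $\frac\mu2\|z\|^2$ for a small $\mu>0$. Apply Lemma 2.3 to the modified data and add $\frac\mu2\|z\|^2$ back. We obtain a strongly convex objective with the prescribed data, an $O(1)$-Lipschitz gradient, and infimum at least $f_{N+1}-O(1)$. Strong convexity makes $t\mapsto\phi(z_k+td_k,d_k)$ strictly increasing, so the steps are first exact.

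*Step 5: the gap.* By (4.3), $f_1-f_{N+1}\le\sum_{l\le N}2^l\eta_l+O(1)$. For $l\ge2$,

$$2^l\eta_l\le24\alpha_{l-1}+2^{1+l-n_i(l)},$$

where the last term is absent for type 0. These last terms sum to less than 4 over any $q$ consecutive indices.

Thus $\Delta_0=O(1+N/m)$, while $L_0=O(1)$ and $\|u_k\|\ge1$. Taking $N=\lceil cmR\rceil$, with $c$ small and $K$ large, completes the proof. ∎

For nonconvex problems we must control the objectives along whole steps. We write points of $\mathbb R^3$ as $(x,y)\in\mathbb R\times\mathbb R^2$.

**Lemma 4.2.** *Let $N\le\infty$, and let $z_k=(k,Y_k)$ for $1\le k\le N+1$, with $\|Y_{k+1}-Y_k\|\le1$. Put $s_k=z_{k+1}-z_k$. Let $\|G_k\|\le H$, and let $\psi_k:[0,1]\to\mathbb R$ be $H$-Lipschitz with $\psi_k(0)=\langle G_k,s_k\rangle$ and $\psi_k(1)=\langle G_{k+1},s_k\rangle$. Then there is $f:\mathbb R^3\to\mathbb R$ with an $O(H)$-Lipschitz gradient such that*

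$$\nabla f(z_k)=G_k,\qquad\langle\nabla f(z_k+ts_k),s_k\rangle=\psi_k(t),\qquad\inf f\ge\inf_kf(z_k)-O(H).$$

*Proof.* Extend the data to all $k\in\mathbb Z$ by keeping $Y_k$ constant, setting $G_k=0$, and taking $\psi_k$ affine on the new segments. Define the following functions.

- $\varphi$ is a continuous function with $\varphi'(k+t)=\psi_k(t)$ for $0<t<1$.
- $Y$ is the piecewise affine interpolant of the $Y_k$, and $\tilde Y(x)=\int_x^{x+1}Y$. Then $\|Y-\tilde Y\|\le\frac12$, $\|\tilde Y'\|\le1$, and $\tilde Y'$ is 2-Lipschitz.
- Writing $G_k=(g_k,W_k)$, $W$ is a $C^2$ curve with $W(k)=W_k$ and $W,W',W''=O(H)$.
- $\chi:\mathbb R^2\to\mathbb R^2$ is a fixed smooth map with compact support and $\chi(y)=y$ for $\|y\|\le1$.

Put

$$E=\varphi-\langle W,Y-\tilde Y\rangle,\qquad f(x,y)=E(x)+\langle W(x),\chi(y-\tilde Y(x))\rangle.$$

Between integers,

$$E'=\big(\varphi'-\langle W,Y'\rangle\big)+\langle W,\tilde Y'\rangle-\langle W',Y-\tilde Y\rangle.$$

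Both one-sided limits of the bracket at $x=k$ equal $g_k$. So $E'$ is continuous and $O(H)$-Lipschitz, and hence so is $\nabla f$.

Near the polygon $y=Y(x)$ we have $f=\varphi(x)+\langle W(x),y-Y(x)\rangle$, which gives the two identities. Finally, $f(x,y)\ge\varphi(x)-O(H)$. The derivative $\varphi'$ is $O(H)$ and vanishes outside $[0,N+2]$, which gives the bound on $\inf f$. ∎

All our nonconvex examples come from one construction. Choose $h\in[0,\sigma/4]$, $\tau_1=0$, $a_1=4$, and numbers $\tau_k\in(0,2]$ and $a_k\in(0,4]$ for $k\ge2$. Put

$$P_0=0,\qquad P_k=\tau_kP_{k-1}+a_k,\qquad\nu_k=1-h\tau_k\in[\tfrac12,1].$$

We require that, for $1\le k\le N+1$,

$$P_{k+1}\ge P_k,\qquad a_{k+1}P_k\ge2,\qquad a_ka_{k+1}\ge\tau_{k+1}-\tau_k. \tag{4.5}$$

From now on, congruences are modulo $m$.

**Lemma 4.3.** *Let $m\ge2$ and $N\le\infty$, and let (4.5) hold. Suppose that one of the following is true:*

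*(i) the method is WYL, WHS or WLS, $h=0$, and $\tau_k>1$ for all $k\ge2$;*

*(ii) the method is WHS\*, $h=0$, and $\tau_k<1$ for all $k$;*

*(iii) the method is WLS\*, and $\tau_{k+1}\nu_k<1$ for all $k$.*

*Then there are two problems, (A) and (B), with $m$ objectives on $\mathbb R^3$ and $L_0=O(1)$, on which the method has a $\frac15$-run of length $N$. Their gaps satisfy*

$$\text{(A)}\quad\Delta_0\le O(1)+\sum_{k\le N}\frac1{P_k}+\max_i\sum_{k\le N+1,\ k\equiv i}a_k^2,\qquad\qquad\text{(B)}\quad\Delta_0\le O(1)+\sum_{k\le N}\frac1{P_k}.$$

*If $h=0$, the steps are first exact in (A) and exact in (B).*

*Proof.* *Step 1: the iterates.* Let $w_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)$ and $p_k=(P_k,w_k)$. For $k\ge1$, put

$$v_k=p_k-\tau_kp_{k-1}=(a_k,\ w_k-\tau_kw_{k-1}).$$

Then $1\le\|v_k\|\le5$, and (4.5) gives

$$\langle v_{k+1},p_k\rangle=a_{k+1}P_k-\tau_{k+1}\ge0,\qquad\langle v_k,v_{k+1}\rangle=a_ka_{k+1}+\tau_k-\tau_{k+1}\ge0. \tag{4.6}$$

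Define $z_1=(1,0,0)$, $s_k=p_k/P_k$, $u_k=v_k/\|v_k\|^2$ and $d_k=\|u_k\|^2p_k$. Then $\|u_k\|\ge\frac15$, $d_1=u_1$, and

$$d_{k+1}=u_{k+1}+\tau_{k+1}\frac{\|u_{k+1}\|^2}{\|u_k\|^2}\,d_k. \tag{4.7}$$

*Step 2: the gradients.* Let $\lambda_k=|1-\tau_{k+1}\nu_k|\in(0,1]$, and define $b_k$ by

$$\langle b_k,p_{k-1}\rangle=-h,\qquad\langle b_k,v_k\rangle=1,\qquad\langle b_k,v_{k+1}\rangle=-\lambda_k\frac{\|v_{k+1}\|}{\|v_k\|}.$$

These equations assign bounded values to the inner products of $b_k$ with $p_{k-1}$, $p_k$ and $p_{k+1}$. In particular, $\langle b_k,p_k\rangle=\nu_k$.

Since $p_{k-1}+p_{k+1}=(P_{k-1}+P_{k+1},0)$, the first coordinate of $b_k$ is determined and is $O(1/P_{k+1})$. The products with $p_{k-1}$ and $p_k$ then determine its components along $w_{k-1}$ and $w_k$, which are $O(1)$. So $b_k$ exists and is $O(1)$.

We prescribe

$$\nabla F_i(z_k)=-u_k\ \text{ if }k\equiv i,\qquad\nabla F_i(z_k)=-b_k\ \text{ otherwise}.$$

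Both cases occur at every $k$, because $m\ge2$. Since $\langle b_k,u_k\rangle=\|u_k\|^2$, Lemma 2.1(b) gives $u(z_k)=u_k$.

Put $\xi_k=\langle u_k-b_k,s_k\rangle$ and $\xi_k'=\langle u_{k+1}-b_{k+1},s_k\rangle$. By (4.5) and (4.6),

$$0\le\xi_k'\le a_{k+1}+h/P_k\le2a_{k+1}.$$

As $u_k-b_k$ is orthogonal to $v_k$, we have $\xi_1=0$ and $\xi_k=(\tau_kP_{k-1}/P_k)\,\xi_{k-1}'\in[0,2a_k]$ for $k\ge2$. These signs and (4.6) give

$$\omega_k=\nu_k\|u_k\|^2,\qquad\phi(z_{k+1},d_k)=h\|u_k\|^2,\qquad\gamma_{k+1}=\lambda_k\|u_k\|\|u_{k+1}\|>0.$$

The second condition in (2.1) holds because $h\le\sigma\nu_k$. Moreover, $r_{k+1}\gamma_{k+1}=\lambda_k\|u_{k+1}\|^2$. Substituting in (3.1) or (3.2) shows that, in each of the cases (i)–(iii), $\beta_{k+1}$ is the coefficient in (4.7).

*Step 3: the objectives.* Let $\ell=(1+\rho)/(1-\rho)$. For $\xi\in[0,8]$, define

$$\theta(\xi,t)=(\xi-8t)_+\ \text{ in (A)},\qquad\theta(\xi,t)=\xi(1-t)(1-3t)\ \text{ in (B)}.$$

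In both cases $\theta(\xi,0)=\xi$ and $\theta(\xi,1)=0$. The integral over $[0,1]$ is $\xi^2/16$ in (A) and $0$ in (B). Obtain $F_i$ from Lemma 4.2, with $H=O(1)$ and

$$\psi_k(t)=\frac{(\nu_k+h)t^\ell-\nu_k}{P_k}-\mathbf 1_{\{k\equiv i\}}\,\theta(\xi_k,t)-\mathbf 1_{\{k+1\equiv i\}}\,\theta(\xi_k',1-t).$$

The endpoint values agree with the prescribed gradients.

Since $h\le\nu_k$, the integral of the first term lies between $-1/P_k$ and $-\rho\nu_k/P_k=\rho\,\phi(z_k,s_k)$. This proves the first condition in (2.1). In (A), each index $k\equiv i$ adds at most $2(2a_k)^2/16\le a_k^2$ to the total decrease of $F_i$. In (B), it adds nothing. The bounds on $\Delta_0$ follow.

If $h=0$, the steps are exact. In (A), every $\psi_k$ is then negative on $[0,1)$, so they are first exact. ∎

**Theorem 4.4.** *Let $m\ge2$. Each of the following runs occurs on a problem with $m$ objectives on $\mathbb R^3$ that satisfies Assumption 3.1 and has bounded level sets.*

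*(a) If $R\ge K\log m$, then WHS\* and WLS\*, with first exact steps, have an $\varepsilon$-run of length at least $cmR^3$.*

*(b) If $R\ge K$, then WHS\* and WLS\*, with exact steps, have an $\varepsilon$-run of length at least $e^{cR}$.*

*Proof.* Fix $N<\infty$. Take $h=0$ and $\tau_k=\tau<1$ for $k\ge2$. Let

$$a_k=4\min\{1,(m/k)^{1/3}\}\ \text{ in (a)},\qquad a_k=4\ \text{ in (b)}.$$

As $\tau\to1$, we have $P_k\to a_1+\dots+a_k\ge ka_k$. Choose $\tau$ so close to 1 that $P_k$ is increasing and $P_k\ge ka_k/2$ for $k\le N+2$. Since $a_k\ge4k^{-1/3}$ and $a_1a_2=16$, condition (4.5) holds.

For (a), use problem (A). We have

$$\sum_{k\le N}\frac1{P_k}\le\frac{1+\log m}2+\frac32\Big(\frac Nm\Big)^{1/3},$$

$$\sum_{k\le N+1,\ k\equiv i}a_k^2\le16+16\sum_{1\le j\le N/m}j^{-2/3}\le16+48\Big(\frac Nm\Big)^{1/3}.$$

Thus $\Delta_0=O(\log m+(N/m)^{1/3})$, and we may take $N=\lceil cmR^3\rceil$.

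For (b), use problem (B). Here $\Delta_0=O(1+\log N)$, and we may take $N=\lceil e^{cR}\rceil$.

To make the level sets bounded, add to every objective half the squared distance to a ball containing all the iterates. This leaves the run unchanged, raises $L_0$ by at most 1, and does not increase $\Delta_0$. ∎

By Theorem 3.5(a), a restriction of the form $\log m=O(R)$ is necessary in Theorem 4.4(a).

**Theorem 4.5.** *Let $m\ge2$ and $R\ge K$. For each of WYL, WHS, WLS and WLS\*, there is a problem with $m$ objectives on $\mathbb R^3$, satisfying Assumption 3.1, on which the method has an infinite run with*

$$\|u_k\|\ge\varepsilon\quad\text{and}\quad\phi(z_k,d_k)\le-\tfrac12\|u_k\|^2\qquad\text{for all }k.$$

*For the first three methods, the steps are first exact.*

*Proof.* Use problem (A) with $N=\infty$ and $a_{k+1}=16/P_k$.

For WYL, WHS and WLS, take $h=0$ and $\tau_k=2$ for $k\ge2$.

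For WLS\*, take $h=\sigma/4$, $\tau_2=\frac12$, and $\tau_k=1+h/2$ for $k\ge3$. Then $\tau_2\nu_1=\frac12$, and $\tau_{k+1}\nu_k\le(1+h/2)(1-h/2)<1$ for $k\ge2$. Here $P_2=6$ and $a_3=8/3$. As in [4], it is overshooting in the line search that makes the directions grow.

In both cases $a_1=a_2=4$, condition (4.5) holds, and $P_k$ grows geometrically. Hence $\sum1/P_k$ and $\sum a_k^2$ are $O(1)$, so $\Delta_0=O(1)$. Finally, $\omega_k=\nu_k\|u_k\|^2\ge\frac12\|u_k\|^2$. ∎

**Remark 4.6.** By Theorem 4.5, the bounded level set in [19, Theorems 3.5–3.7 and 3.11] cannot be replaced by boundedness from below. Stopping the construction at a finite $N$ and adding a squared distance, as above, gives arbitrarily long $\varepsilon$-runs with bounded level sets and the same $R$. So even under the hypotheses of [19], these four methods admit no iteration bound in terms of $m$ and $R$ alone.

## 5. Conclusion

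Unlike the iteration bound for steepest descent, the worst-case iteration count of the Wei–Yao–Liu class depends on the number of objectives. The dependence is exactly linear for WYL, WHS and WLS on convex problems, given descent directions. It is also exactly linear for WHS\* and WLS\* on nonconvex problems with downhill steps, in the range of Theorem 4.4(a). For $m\ge2$, only WHS\* keeps its convergence guarantee under all strong Wolfe steps without convexity or a bounded level set, and it may then need exponentially many iterations.

We have not determined whether WHS\* and WLS\* attain the convex bound $O(mR)$. Our examples also have level sets of large diameter, so they do not exclude better bounds that involve this diameter.
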